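# Growth is not all you need: Compression in cancellative monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksenov, Bodnia, Freedman and Mulligan model definitions as macros in a finitely generated monoid, and propose that polynomial growth is what makes a monoid compressible. Their expansion function asks that every element of a ball be compressed. We show that in this sense the proposal fails even for cancellative monoids, and that it first fails at nilpotency class three.

In every finitely generated submonoid of a virtually class-two nilpotent group, logarithmically many macros give exponential expansion. In class three we construct, for each $n$, a monoid of growth $O(r^{6n+4})$ in which every macro set of density $O(r^p)$ with $p<3n-1$ gives only linear expansion. The exponent $3n-1$ is sharp. For $n\ge2$, some elements of length $r$ need $r^{1-1/n-o(1)}$ nested definitions, although $O(\log r)$ bits describe them.

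The proposal becomes true for typical elements. A finitely generated cancellative monoid with length-preserving relations has polynomial growth if and only if polylogarithmically many macros compress most of each ball exponentially. In that case place notation does so. The "if" direction uses a recent preprint on approximate groups.

## 1. Introduction

This paper asks what makes a body of deductions compressible. Being small turns out not to be enough.

Draw a straight line on graph paper, and record the nearest staircase as a string of zeros and ones. A handful of integers determine the string: its length, its height, and the area and first moments of the region under it. These integers compose by polynomial formulas when strings are concatenated, so they live in a monoid of polynomial growth. Yet no small stock of abbreviations can serve all slopes, because long pieces of one staircase rarely fit another.

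Aksenov, Bodnia, Freedman and Mulligan [ABFM] model a deduction as an element of a monoid and a definition as a *macro*, an extra generator. In the free abelian monoid $A_n$, logarithmically many macros increase the reach of an expression exponentially. In the free monoid $F_n$, polynomially many increase it by only a constant factor. Their measurements of MathLib resemble the first case, and they infer that human mathematics has polynomial growth.

Behind this inference is a general principle, stated in [ABFM, §4.3]: compressibility is decided by growth, and commutativity is incidental. They support it with nilpotent monoids in which commutators are adjoined as generators. They then suggest the cancellative monoids of polynomial growth as a class of models. We examine both directions of the principle for this class.

For the expansion function of [ABFM], the degree of noncommutativity matters. Place notation gives exponential expansion in every finitely generated submonoid of a virtually class-two nilpotent group (Theorem 1). In class three there are monoids $L_n$ of polynomial growth in which macro density $r^p$ gives linear expansion for every $p<3n-1$ (Theorem 2). Above that exponent, superlinear expansion is possible (Theorem 3). The first example, $L_1$, is generated by the two free generators of the free nilpotent group of class three.

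For large $n$, even nested definitions chosen for a single element of $L_n$ may save very little (Theorem 4). There is also a cancellative monoid of subexponential growth in which all polynomial densities give linear expansion, as in $F_n$ (Theorem 7).

Growth does decide whether *typical* elements compress. Suppose the monoid is cancellative and its relations preserve length. Then it has polynomial growth exactly when some polylogarithmically sparse macro set compresses most elements exponentially (Theorem 5). Moreover, if any such macro set works, place notation works. Finally, among finitely generated groups taken together with their direct powers, compressibility of all elements characterizes the virtually class-two groups (Theorem 6).

The step from compression to polynomial growth in Theorems 5 and 6 relies on the preprint [QS]. The published theorem of Shalom and Tao [ST] falls just short of what is needed. Nothing else here depends on [QS].

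The closest earlier work concerns words with few blocks in nilpotent groups. Stoll [St] shortened words with real exponents in class two. Bodart [Bo] and Shafrir [Sh] proved bounded generation for finitely generated submonoids of Heisenberg-type groups. Bodart and Tashiro [BT] used the area and centroid description of the free class-three group to find a continuum of Busemann points. Sparse dictionaries for languages, without a cancellative monoid structure, are studied in [CFPZ]. In a follow-up to [ABFM], Yamazaki [Ya] found experimentally that, among the groups tested, nilpotency class predicts the difficulty of learning word problems better than growth degree does.

Section 2 proves the expansion theorems in classes two and three. Section 3 determines what compression says about growth. Sections 4 and 5 discuss the hypotheses and some open questions. Appendix A contains the subexponential example.

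## 2. Monoid Models

Let $S$ be a monoid with a finite nonempty generating set $G$. Unless we say otherwise, a *word* is a string of generators without inverses, and its *value* is the element it represents. Write $|g|_G$ for the least length of a word with value $g$, and $B_G(r)=\{g:|g|_G\le r\}$.

A *macro set* is a subset $M\subseteq S$, and its *density* is the function $r\mapsto|M\cap B_G(r)|$. The elements of $G'=G\cup M$ are *tokens*. Following [ABFM], put
$$f_{G'}(s)=\sup\{r:B_G(r)\subseteq B_{G'}(s)\}.$$
Expansion is *linear* if $f_{G'}(s)=O(s)$ and *superlinear* if $f_{G'}(s)/s\to\infty$. It is *exponential* if $f_{G'}(s)\ge e^{cs}$ for some $c>0$ and all large $s$.

We call $S$ *graded* if words with the same value have the same length. Both $A_n$ and $F_n$ are graded. By *place notation* we mean a macro set of the form
$$M_h=\{v^{2^j}: v\text{ a word of length at most }h,\ j\ge0\}.$$
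In a graded monoid it has density $O(\log r)$.

For groups we write $[g,h]=ghg^{-1}h^{-1}$, and $\gamma_j$ denotes the lower central series. *Class at most $c$* means that $\gamma_{c+1}$ is trivial. A group has a property *virtually* if a subgroup of finite index has it. Balls in a finitely generated virtually nilpotent group have size $\Theta(r^d)$ for some integer $d$ [Ba, Gu].

| Monoid | Growth | Macro set | Result | Theorem |
|---|---|---|---|---|
| inside a virtually class-two group | polynomial | place notation | exponential expansion | 1 |
| $L_n$ | $O(r^{6n+4})$ | any of density $O(r^p)$, $p<3n-1$ | linear expansion | 2 |
| $L_n$ | $O(r^{6n+4})$ | one of density $O(r^p)$, $p>3n-1$ | superlinear expansion | 3 |
| graded, cancellative | polynomial | place notation | $O(\log r)$ tokens for most elements | 5 |
| a graded cancellative example | subexponential | any of polynomial density | linear expansion | 7 |

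*Table 1. Growth, macro density and compression.*

### 2.1. Class Two

In a group of class two, the conjugates of any one element commute. This is enough commutativity for place notation.

**Theorem 1 (Class two gives exponential expansion).** *Let $S$ be the submonoid generated by a finite subset $G$ of a group $\Gamma$. Suppose $\Gamma$ has a normal subgroup $N$ of finite index $h$ and class at most two. Then every word of length $r\ge2$ has the same value as a word of the same length made of $O(\log r)$ pieces $v^{2^j}$ with $|v|\le h$. The macro set $M_h$ has density $O(\log r)$ and gives exponential expansion.*

*Proof.* We may assume that $G$ generates $\Gamma$.

A *loop token* is a word $v^{2^j}$, where $v$ is a nonempty word of length at most $h$ with value in $N$. We call $v$ its base. A *plain token* is a letter not in $N$. Among all strings of such tokens with the given value and total length $r$, choose one with the fewest tokens.

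**Step 1: Plain tokens come in short runs.** Suppose $h$ plain tokens are consecutive. Two of their $h+1$ prefixes lie in the same coset of $N$. The factor between these prefixes has value in $N$ and at least two letters. It could be replaced by one loop token, contradicting minimality. So it suffices to bound the number of loop tokens.

**Step 2: Loop tokens can be exchanged.** Fix a base $v$ and a coset of $N$. Consider the loop tokens with base $v$ that are preceded by a prefix in that coset. If there are $k\ge1$ of them, the string has the form
$$g_0v^{m_1}g_1v^{m_2}\cdots v^{m_k}g_k,\qquad g_1,\dots,g_{k-1}\in N.$$
Put $n_i=g_1\cdots g_{i-1}$ and $v_i=n_ivn_i^{-1}$. The $v_i$ commute, since they differ from $v$ by central elements of $N$. For any exponents $m_i$, the displayed word has value
$$g_0\Big(\prod_{i=1}^k v_i^{m_i}\Big)n_kg_k. \tag{1}$$

For $J\subseteq\{1,\dots,k\}$, delete the tokens $v^{m_i}$ with $i\notin J$. There are at most $(r+1)|B_G(r)|=r^{O(1)}$ possibilities for the length and value of the result. If $2^k$ exceeds this number, two subsets give the same length and value. Removing their intersection gives disjoint nonempty sets $J,J'$ with
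$$\prod_{i\in J}v_i^{m_i}=\prod_{i\in J'}v_i^{m_i},\qquad \sum_{i\in J}m_i=\sum_{i\in J'}m_i.$$

In the original string, delete the tokens indexed by $J$ and double the exponents indexed by $J'$. The length is unchanged, and so is the value, by (1). A doubled token is still one token, so this contradicts minimality. Hence $k=O(\log r)$. There are boundedly many bases and cosets, which proves the first assertion and the exponential expansion.

**Step 3: Density.** An element of finite order has finitely many powers. An element $v\in\Gamma$ of infinite order has $|v^m|\ge c_v\sqrt m$ in the word metric of $\Gamma$ [Gu], and so also in $S$. Each word $v$ therefore contributes $O(\log r)$ macros to $B_G(r)$. ∎

**Remark 1.** The exchange in Step 2 is that of Eisenbrand and Shmonin [ES] for integer cones. A linearity like (1) underlies [St].

### 2.2. Class Three

Fix $n\ge1$ and take the alphabet $G=\{0,1\}^n$. For a word $w=w_1\cdots w_r$, let $x_t=w_1+\dots+w_t\in\mathbb Z^n$, with $x_0=0$. Define
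$$I(w)=(r,x,y,z,q)=\Big(r,\ x_r,\ \sum_{t=1}^r x_t,\ \sum_{t=1}^r t\,x_t,\ \sum_{t=1}^r|x_t|^2\Big),$$
where $|\cdot|$ is the Euclidean norm. If $I(w')=(r',x',y',z',q')$, then $I(ww')$ equals
$$\Big(r+r',\ \ x+x',\ \ y+y'+r'x,\ \ z+z'+ry'+\big(rr'+\tbinom{r'+1}{2}\big)x,\ \ q+q'+2\langle x,y'\rangle+r'|x|^2\Big). \tag{2}$$

Direct expansion shows that (2) is associative on all of $\mathbb Z^{3n+2}$. Inverses are found one coordinate at a time, so (2) defines a group $\Gamma_n$. The elements with $r=x=y=0$ are central. Modulo these, the elements with $r=x=0$ are central, and the remaining quotient is abelian. Thus $\Gamma_n$ has class at most three.

Let $L_n\subset\Gamma_n$ be the monoid of all values $I(w)$. It is graded and cancellative. On $B_G(r)$ the entries of $x,y,z,q$ are $O(r),O(r^2),O(r^3),O(r^3)$ respectively, so
$$|B_G(r)|=O(r^{6n+4}).$$

Call a word of length $r$ *straight* if there are $\theta\in[0,1]^n$ and $\beta\in[0,1)^n$ such that, in each coordinate,
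$$x_t=\lfloor\theta t+\beta\rfloor\qquad(0\le t\le r).$$
A factor beginning after position $t$ is again straight, with the same $\theta$ and with the fractional part $\{\theta t+\beta\}$ in place of $\beta$.

The first lemma is a form of Chow's argument for threshold functions [Ch]. For digital lines see also [MSZ].

**Lemma 1.** *If $w$ is straight and $I(w')=I(w)$, then $w'=w$.*

*Proof.* Increase $\beta$ slightly, keeping the same word, so that no coordinate of $\theta t+\beta$ is an integer for $1\le t\le r$. Let $\mathbf 1=(1,\dots,1)$. For any word of length $r$,
$$\sum_{t=1}^r\big|x_t-\theta t-\beta+\tfrac12\mathbf 1\big|^2=q-2\langle\theta,z\rangle-\langle2\beta-\mathbf 1,y\rangle+C(r,\theta,\beta).$$
The right side is the same for $w$ and $w'$. Each term on the left has a unique minimum over $x_t\in\mathbb Z^n$, at $\lfloor\theta t+\beta\rfloor$. So the two words have the same partial sums. ∎

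Next we show that a long straight word usually locates its line very precisely. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 2.** *Let $0<\eta<1$. There are a set $\Theta\subset(0,1)$ of positive measure and a constant $C$ with the following property. If $\theta\in\Theta$, and $(\theta,\beta)$ and $(\theta',\beta')$ give the same binary straight word of length $\ell\ge1$, then*
$$|\theta-\theta'|\le C\ell^{-2+\eta},\qquad|\beta-\beta'|\le C\ell^{-1+\eta}.$$

*Proof.* Let $\Theta$ consist of the $\theta$ with $\|k\theta\|\ge ck^{-1-\eta}$ for all $k\ge1$. It has positive measure for small $c>0$, because $\sum k^{-1-\eta}$ converges.

We may assume that $\ell$ is large. Put $m=\lfloor\ell/3\rfloor$. Dirichlet's theorem gives a reduced fraction $a/k$ with $k\le m$ and $|k\theta-a|\le1/m$. Since $\theta\in\Theta$, we have $k\ge cm^{1-\eta}$. Modulo one, any $k$ consecutive terms of $\theta t+\beta$ lie within $1/k$ of $k$ equally spaced points. Hence any $m$ consecutive terms meet every open arc of length $\delta=4/k=O(\ell^{-1+\eta})$.

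Let $D(t)=(\theta'-\theta)t+\beta'-\beta$. Some integer $t\in[0,\ell/3]$ has $\{\theta t+\beta\}<\delta$. There $D(t)\ge-\delta$, since the two floors agree. Another integer in that interval has $\{\theta t+\beta\}>1-\delta$, and there $D(t)\le\delta$. So $|D|\le\delta$ at some real point of $[0,\ell/3]$.

The same holds in $[2\ell/3,\ell]$. Therefore $|\theta'-\theta|\le6\delta/\ell$ and $|\beta'-\beta|\le3\delta$. ∎

**Lemma 3.** *Let $p<3n-1$. Let $\mathcal D$ be a set of words over $\{0,1\}^n$ with $O(\ell^p)$ members of length at most $\ell$. There is an $\ell_0\ge1$ such that, for every $r$, some straight word of length $r$ has at most $r/4$ positions covered by occurrences of members of $\mathcal D$ longer than $\ell_0$.*

*Proof.* Choose $\eta$ with $p+1<(3-2\eta)n$. Choose $\theta\in\Theta^n$ and $\beta\in[0,1)^n$ uniformly and independently. For each $t$, the pair $(\theta,\{\theta t+\beta\})$ has the same distribution as $(\theta,\beta)$.

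Apply Lemma 2 in each coordinate. A given word of length $\ell$ then occurs at a given position with probability at most $C'\ell^{-(3-2\eta)n}$. The expected number of covered positions is thus at most
$$C'r\sum_{u\in\mathcal D,\ |u|>\ell_0}|u|^{\,1-(3-2\eta)n}.$$
Grouping lengths between consecutive powers of two shows that the series converges. For large $\ell_0$, independent of $r$, the expectation is at most $r/4$. ∎

**Theorem 2 (Density below $r^{3n-1}$ gives linear expansion).** *If $M\subseteq L_n$ has density $O(r^p)$ with $p<3n-1$, then $f_{G'}(s)=\Theta(s)$. The same holds in any graded monoid on the alphabet $\{0,1\}^n$ in which each straight word is the only word with its value.*

*Proof.* Choose a word for each macro, and let $\mathcal D$ be the set of chosen words. Take the straight word $w$ of length $r$ given by Lemma 3.

Write its value as a product of $s$ tokens and spell out each token. By Lemma 1, the resulting word is $w$ itself. At least $3r/4$ of its positions belong to tokens of length at most $\ell_0$, so $s\ge3r/(4\ell_0)$. Hence $s\le f_{G'}(s)\le\frac43\ell_0s$. ∎

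**Remark 2.** In $\Gamma_1$, the commutator of the two letters has $r=x=0$ and $y=\pm1$. By (2), its commutators with the letters have $(z,q)=\pm(1,0)$ and $\pm(1,2)$. These are independent. So the free class-three nilpotent group of rank two maps to $\Gamma_1$ injectively on its center, and hence injectively. Thus $L_1$ is the monoid generated by its free generators.

**Remark 3.** Given $\varepsilon>0$, take $n$ large. Then every macro set in $L_n$ of density $O(|B_G(r)|^{1/2-\varepsilon})$ gives linear expansion.

To see that $3n-1$ is the true threshold, we show that every element can be assembled from straight pieces of large average length.

**Theorem 3 (Density above $r^{3n-1}$ allows superlinear expansion).** *For every $p>3n-1$, some macro set in $L_n$ has density $O(r^p)$ and gives superlinear expansion.*

*Proof.* Steps 1 and 2 show that every word of length $r$ has the same value as a concatenation of $o(r)$ straight words. It suffices to prove this for $n=1$. For general $n$, we rewrite each coordinate separately and cut at all the resulting breakpoints.

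**Step 1: Reduction to extreme blocks.** Fix $\ell\ge2$. The *type* of a binary word of length $\ell$ is its pair $(x,y)$. For each type, form the convex hull of the pairs $(z,q)$ that occur. Call a word *extreme* if its pair is a vertex of this hull.

Cut a long word into blocks of length $\ell$ and a shorter remainder. By (2), replacing blocks by others of the same type preserves the value, provided that the sum of their pairs $(z,q)$ is preserved.

The pair of a non-extreme block is a rational convex combination of vertices. So a suitable number of copies of that block can be traded for equally many extreme blocks. After all possible trades, only $O_\ell(1)$ non-extreme blocks remain.

**Step 2: Extreme blocks have few straight pieces.** For a word $u$ of length $\ell$ with $x$ ones, put
$$\lambda=\{(i,j):\text{the $j$th one precedes the $i$th zero}\}\subseteq[1,\ell-x]\times[1,x].$$
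The sets that arise are exactly the subsets of this box closed under increasing $i$ and decreasing $j$. Changing a factor $01$ to $10$ adds one cell $(i,j)$ to $\lambda$, and adds $(1,\ i+j-1,\ 2j-1)$ to $(y,z,q)$.

Thus the type fixes $|\lambda|$. Within a type, $(z,q)$ is an invertible affine function of $(\sum_\lambda i,\sum_\lambda j)$. An extreme word therefore minimizes
$$\Phi=\sum_{(i,j)\in\lambda}(bj-ai)$$
within its type, for all $(a,b)$ in some nonempty open set. Choose $a,b$ nonzero with $a/b$ irrational.

*Case $a,b>0$.* The $|\lambda|$ cells with the smallest values of $bj-ai$ form an admissible set. So $\lambda$ is the part of the box where $bj-ai\le c$, for some $c$.

For $\max(0,t-\ell+x)<j\le\min(t,x)$, we have $x_t\ge j$ exactly when $(t-j+1,j)\in\lambda$. Hence
$$x_t=\min\Big(t,\ x,\ \max\Big(0,\ t-\ell+x,\ \Big\lfloor\frac{at+a+c}{a+b}\Big\rfloor\Big)\Big).$$
The increments of each of these five functions form a straight word. The difference of any two of the functions is monotone, so their order changes boundedly often. Thus $u$ has $O(1)$ straight pieces.

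*Case $b<0$.* Let $h_i$ be the number of ones before the $i$th zero. Then $\Phi=\sum_i\big(b\binom{h_i+1}{2}-aih_i\big)$ is strictly concave in the vector $h=(h_i)$.

Suppose $u$ has $k$ runs of ones, preceded by $c_1<\dots<c_k$ zeros in total. If $2^k>(\ell+1)(\ell^2+1)$, the pigeonhole principle gives two disjoint nonempty sets of runs with equal size and equal sum of the $c_i$. Lengthen the runs in one set by one letter each and shorten those in the other, or do the reverse.

Both operations preserve the type. They give vectors $h\pm\xi$ with $\xi\ne0$, and one of these has smaller $\Phi$. This is impossible, so $u$ has $O(\log\ell)$ runs. Each run is straight.

*Case $a<0$.* Now $\Phi$ is strictly concave in the numbers of zeros preceding the successive ones. The same argument applies to the runs of zeros.

Altogether the rewritten word has $O(r\log\ell/\ell)+O_\ell(1)$ straight pieces. Since $\ell$ is arbitrary, $o(r)$ pieces suffice.

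**Step 3: Macros for straight words.** We return to general $n$. We combine random and periodic macros, as in [ABFM, Theorem 5].

Binary straight words are balanced, and there are $O(m^3)$ balanced words of length $m$ [Lo, Chapter 2]. So there are $O(m^{3n})$ straight words of length $m$.

We may assume $p=3n-1+2\gamma$ with $0<\gamma<1/2$. Let $\ell$ be a large power of two and put $k=\lceil\ell^{1-\gamma}\rceil$. The *windows* of a straight word of length $2\ell$ are its factors of length $\ell$ starting at positions $1,\dots,k$. We choose $O(\ell^p)$ macros so that every such word has a macro among its windows.

First select each straight word of length $\ell$ independently with probability $\ell^{-1+2\gamma}$. A word with $k$ distinct windows has none selected with probability at most $\exp(-\ell^\gamma)$. By the union bound and Markov's inequality, some selection of size $O(\ell^p)$ serves all these words.

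Suppose instead that the windows at positions $i<i'$ coincide. The factor they span is a prefix of $v^\infty$, where $v$ is not a proper power and $|v|\le i'-i$. The windows then include the length-$\ell$ prefix of $\tilde v^\infty$ for every rotation $\tilde v$ of $v$. Add one such prefix for each rotation class that arises.

A class with $Q\le|v|<2Q$ supplies at least $Q$ straight words of length $4Q\le\ell$, one for each rotation. These words are all distinct, also across classes. This is the Fine–Wilf theorem [Lo]: periodic sequences with periods $d,d'$ that agree in their first $d+d'$ places are equal. So there are $O(Q^{3n-1})$ such classes. Summing over powers of two $Q$ gives $O(k^{3n-1})$ classes in all.

Let $M$ be the union of these macro sets over $\ell$. It has density $O(r^p)$.

**Step 4: Parsing.** While at least $2\ell$ letters of a straight word remain, at most $k$ tokens remove at least $\ell$ of them. So a straight word of length $R$ costs at most $kR/\ell+2\ell$ tokens.

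By Steps 1 and 2, every element of length $r$ costs at most $kr/\ell+2\ell\cdot o(r)$ tokens, for each fixed $\ell$. Since $k/\ell\to0$, the cost is $o(r)$. ∎

A macro set is fixed in advance. One might hope to do better by inventing definitions for the element at hand. A *nested definition* of $g$ with $s$ lines is a sequence $g_1,\dots,g_s=g$ in which each term is a generator or the product of two earlier terms.

**Theorem 4 (Nested definitions can be nearly as long as the word).** *Let $n\ge2$ and $\varepsilon>0$. For all large $r$, some element of $L_n$ of length $r$ has no nested definition with fewer than $r^{1-1/n-\varepsilon}$ lines.*

*Proof.* Fix a small $\eta>0$. Let $w$ be the straight word of length $r$ with $\beta=0$ and $\theta$ uniform in $\Theta^n$.

Suppose two factors of length $m$, starting $d$ places apart, are equal. Lemma 2 gives $\|d\theta_i\|\le Cm^{-1+\eta}$ for every $i$. For each $1\le d\le r$ this has probability $O(m^{-(1-\eta)n})$. Take $m=\lceil C'r^{1/((1-\eta)n)}\rceil$ with $C'$ large. Then for some $\theta$, all $r-m+1$ factors of length $m$ are distinct.

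Spell out each line of a nested definition of $I(w)$. By Lemma 1, the last line spells $w$. As in [C+], every factor of length $m\ge2$ straddles the junction of some line $g_i=g_jg_k$. Each junction accounts for fewer than $m$ distinct factors. So the number of lines is at least $(r-m+1)/m$, which gives the result for small $\eta$. ∎

**Remark 4.** In any monoid of growth $O(r^d)$, one can define every element of $B_G(m)$ and then multiply $\lceil r/m\rceil$ of them. With $m\approx r^{1/(d+1)}$, this uses $O(r^{1-1/(d+1)})$ lines. So for large $d$, the worst exponent among cancellative monoids of growth $O(r^d)$ is $1-\Theta(1/d)$.

## 3. Interpreting Compression

We now ask what can be inferred about a monoid from the fact that it compresses.

### 3.1. Typical elements

We use three external results.

**(G)** A finitely generated cancellative monoid of polynomial growth embeds in a virtually nilpotent group (Grigorchuk [Gri]).

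**(M)** Let $K$ be a free group of finite rank. Send its basis elements to $1+X_i$ in the ring of noncommutative integer polynomials truncated above degree $c$. This embeds $K/\gamma_{c+1}K$, and the degree-$j$ part embeds $\gamma_jK/\gamma_{j+1}K$ additively [MKS, Chapter 5]. The word length of $g\in K/\gamma_{c+1}K$ is comparable to $\max_{1\le j\le c}a_j(g)^{1/j}$, where $a_j(g)$ is the largest absolute value of a coefficient of degree $j$ [Gu].

**(Q)** Call a finite symmetric set $A\ni1$ a *$k$-approximate group* if $A^2\subseteq XA$ for a symmetric set $X$ of size at most $k$. There is an absolute constant $D$ such that, for all sufficiently large integers $\nu$, every $2^\nu$-approximate group meets at most $2^{\nu^D}$ left cosets of some virtually nilpotent subgroup [QS].

**Theorem 5 (Polynomial growth is equivalent to typical compression).** *For a finitely generated, graded, cancellative monoid $S$, the following are equivalent.*

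1. *$S$ has polynomial growth.*
2. *Some place notation $M=M_h$ has the following property. For every $\varepsilon>0$ there is a $C$ such that, for all $r\ge2$, at least $(1-\varepsilon)|B_G(r)|$ elements of $B_G(r)$ lie in $B_{G'}(C\log r)$.*
3. *There are a macro set of density $(\log r)^{O(1)}$ and a constant $C$ such that, for infinitely many $r$, at least half of $B_G(r)$ lies in $B_{G'}(C\log r)$.*

*Proof.* Statement 2 implies statement 3. Steps 0–3 prove $1\Rightarrow2$. Steps 4 and 5 prove $3\Rightarrow1$, and only Step 5 uses (Q).

**Step 0: A free cover.** By (G), $S$ lies in a virtually nilpotent group $\Gamma$ generated by $G$. Let $F$ be the free group on $G$. Choose a normal subgroup $K\subseteq F$ of finite index $e$ whose image in $\Gamma$ has class at most $c$, with $c\ge1$. Words congruent modulo $\gamma_{c+1}K$ have the same value in $S$. Put $N=K/\gamma_{c+1}K$.

Every coset of $K$ contains a word without inverses. With such coset representatives, each Schreier generator of $K$ has the form
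$$ta\,t'^{-1}=(ta\,t'^{\,e-1})(t'^{\,e})^{-1}.$$
So $K$ is generated, as a group, by a finite set $Y$ of words without inverses. Take $h$ at least as large as $e$ and the lengths of these words.

**Step 1: A prefix that absorbs errors.**

*Claim.* For each $m\ge2$ there is a word $u_m$ over $Y$, of length $O(m)$, with the following property. For every $g\in N$ of length at most $m$ in $Y^{\pm1}$, the element $u_mg$ is the value of a word of length $O(m)$ made of $O(\log m)$ tokens $y^{2^i}$, $y\in Y$.

We use a variant of Mal'cev's identities for nilpotent semigroups [Ma]. Define words in variables $x_1,x_2,\dots$ by taking $P_1=x_1$, taking $Q_1$ empty, and putting
$$P_{j+1}=P_jx_{j+1}Q_j\cdot Q_jP_j,\qquad Q_{j+1}=Q_jx_{j+1}P_j\cdot P_jQ_j.$$
If $P=\omega Q$, then $PxQ=[\omega,Qx]\,QxP$ and $QP=[\omega,Q]^{-1}PQ$. Induction therefore gives
$$P_j\equiv[x_1,\dots,x_j]\,Q_j\pmod{\gamma_{j+1}}, \tag{3}$$
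where the commutator is left-normed. Modulo $\gamma_{j+1}$ it is central, and multiplicative in each variable.

We prove the claim modulo $\gamma_{j+1}N$ by induction on $j$. The case $j=0$ is trivial. Suppose $u'$ works modulo $\gamma_jN$, and compute modulo $\gamma_{j+1}N$.

Then $u'g=\zeta v$, where $v$ is a word of the required kind and $\zeta\in\gamma_jN$ is central. The length of $\zeta$ is $O(m)$. The commutators $\kappa=[y_1,\dots,y_j]$ with entries in $Y$ generate $\gamma_jN/\gamma_{j+1}N$. So by (M),
$$\zeta=\prod_\kappa\kappa^{e_\kappa},\qquad|e_\kappa|<2^J,$$
where $J$ is independent of $g$ and $2^J=O(m^j)$.

For $0\le i\le J$, write $i=i_1+\dots+i_j$ with $0\le i_l\le\lceil i/j\rceil$. Substitute $x_l=y_l^{2^{i_l}}$ in (3). This gives words $P_{\kappa,i}$ and $Q_{\kappa,i}$, each with $O(1)$ tokens and length $O(2^{i/j})$, such that $P_{\kappa,i}=\kappa^{2^i}Q_{\kappa,i}$. Put
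$$u''=\prod_\kappa\Big(P_{\kappa,J}\prod_{i<J}Q_{\kappa,i}\Big).$$

Switch some factors between their $P$ and $Q$ forms. By binary expansion, this can multiply $u''$ by any product of powers $\kappa^{e_\kappa}$ with $-2^J\le e_\kappa<2^J$. Every switched word has length $O(m)$ and $O(\log m)$ tokens. Since $u''u'g=(\zeta u'')v$, the word $u''u'$ completes the induction.

**Step 2: Compression with a small error.** Fix a large integer $k$ and let $r\ge2k$. Implied constants in this step do not depend on $k$ or $r$.

Cut a word $w$ of length at most $r$ into pieces $w_1,\dots,w_k$ of length at most $2r/k$. Apply Theorem 1 in the virtually abelian group $F/[K,K]$. It gives words $w_i'$ of the same lengths, each with $O(\log r)$ tokens, such that $w_iw_i'^{-1}\in[K,K]$. With $w'=w_1'\cdots w_k'$ we have
$$w=gw',\qquad g=\prod_{i=1}^kp_i\,(w_iw_i'^{-1})\,p_i^{-1},\qquad p_i=w_1'\cdots w_{i-1}'.$$

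Write $p_i=n_it_i$, with $n_i\in K$ and $t_i$ in a fixed transversal. Then $g=\prod_in_id_in_i^{-1}$ with $d_i\in[K,K]$. In a free basis of $K$, the length of $n_i$ is $O(r)$ and that of $d_i$ is $O(r/k)$.

On the truncated ring in (M), use the submultiplicative norms
$$\Big\|\sum_va_vX_v\Big\|_\rho=\sum_v|a_v|\rho^{-|v|},\qquad\rho\ge2,$$
where $X_v$ runs over the monomials. A basis element or its inverse has norm at most $1+2/\rho$. So an element of length $O(\rho)$ has norm $O(1)$.

The polynomial $d_i-1$ has no terms of degree below two. Hence
$$\|d_i-1\|_r\le k^{-2}\|d_i-1\|_{r/k}=O(k^{-2}).$$
It follows that $\|g-1\|_r\le(1+O(k^{-2}))^k-1=O(1/k)$. By (M), the length of $g$ in $N$ is $O(rk^{-1/c})$.

Now apply Step 1. For large $r$ there is a single word $u$, of length $O(rk^{-1/c})$, such that $uw=(ug)w'$ costs $O(k\log r)$ tokens for every $w\in B_G(r)$.

**Step 3: The prefix costs little volume.** Let $d$ be the growth degree of $\Gamma$. Step 1 places a translate of a ball of radius $m$, in a finite-index subgroup of $\Gamma$, inside $B_G(O(m))$. So $|B_G(r)|=\Theta(r^d)$.

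The sizes of spheres in $S$ are nondecreasing, because $S$ is graded and multiplication by a generator is injective. Each sphere of radius at most $r$ therefore has at most $|B_G(2r)|/r=O(|B_G(r)|/r)$ elements.

By cancellation, $uB_G(r-|u|)$ is a subset of $B_G(r)$ of size
$$|B_G(r-|u|)|\ge\big(1-O(k^{-1/c})\big)|B_G(r)|.$$
Choosing $k$ in terms of $\varepsilon$ proves statement 2. Small $r$ are covered by enlarging $C$.

**Step 4: From the monoid to a group.** Assume statement 3. Since $S$ is graded, an element of $B_G(r)$ uses only macros in $B_G(r)$. Counting token strings gives, for infinitely many $r$,
$$|B_G(r)|\le e^H,\qquad H=C_1\log r\,\log\log r. \tag{4}$$

By submultiplicativity, $S$ has subexponential growth. If $aS\cap bS$ were empty, cancellation would make $a,b$ generate a free monoid. So any two elements have a common right multiple. By Ore's theorem, $S$ embeds in a group $\Gamma$ generated by $G$.

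We transfer (4) to $\Gamma$ by the averaging argument of [CS]. For large $r$ satisfying (4), some $t<r$ has $|B_G(t+1)|\le(1+2H/r)|B_G(t)|$. Put $E=B_G(t)$. Then $|aE\setminus E|\le(2H/r)|E|$ for every $a\in G\cup G^{-1}$.

Let $R=\lfloor r/(4H)\rfloor$. Every $g$ in the group ball $B_\Gamma(R)$ has $|gE\cap E|\ge|E|/2$. Since $\sum_{g\in\Gamma}|gE\cap E|=|E|^2$,
$$|B_\Gamma(R)|\le2|E|\le R^{C_2\log\log R}. \tag{5}$$

**Step 5: The group is virtually nilpotent.** This is the usual passage from approximate groups to growth, as in [QS].

By (5) and the pigeonhole principle, some integer $t\ge\sqrt R$ has $|B_\Gamma(5t)|\le2^\nu|B_\Gamma(t)|$, where $\nu=\lceil C_3\log\log R\rceil$. Choose a maximal family of disjoint sets $xB_\Gamma(t)$ with $x\in B_\Gamma(4t)$. It has at most $2^\nu$ members, and the sets $xB_\Gamma(2t)$ cover $B_\Gamma(4t)$. Thus $B_\Gamma(2t)$ is a $2^{\nu+1}$-approximate group.

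By (Q), for large $R$ this ball meets at most $2^{(\nu+1)^D}<t$ left cosets of some virtually nilpotent subgroup. The number of cosets met by a ball increases strictly with the radius until all have been met. So that subgroup has finite index. Hence $\Gamma$ and $S$ have polynomial growth. ∎

**Remark 5.** The theorem of [ST] applies to growth $R^{c(\log\log R)^c}$ with $c$ small, so it does not cover (5).

### 3.2. Discriminating between regimes

For a finite nonempty subset $A$ of a group $\Gamma$, let $S(A)\subseteq\Gamma\times\mathbb Z$ be the graded monoid generated by $A\times\{1\}$. Compression in $S(A)$ means rewriting words over $A$ without changing their value or their length. Passing to $\Gamma^k$ corresponds to carrying out $k$ deductions side by side.

**Theorem 6 (Compression of all elements characterizes class two).** *For a finitely generated group $\Gamma$, the following are equivalent.*

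1. *$\Gamma$ is virtually nilpotent of class at most two.*
2. *For every $k$ and every finite nonempty $A\subseteq\Gamma^k$, the monoid $S(A)$ has a macro set of polylogarithmic density with exponential expansion.*

*Suppose $\Gamma$ is virtually nilpotent but statement 1 fails. Then for every $p$ there are $k$ and $A\subseteq\Gamma^k$ such that all macro sets of density $O(r^p)$ in $S(A)$ give linear expansion.*

*Proof.* Theorem 1, applied in $\Gamma^k\times\mathbb Z$, gives $1\Rightarrow2$.

Assume statement 2, and take $A\subseteq\Gamma$ to be a symmetric generating set containing the identity. Spheres of $S(A)$ are copies of balls of $\Gamma$. By Theorem 5 and Gromov's theorem [Gro], $\Gamma$ is virtually nilpotent. It remains to prove the last assertion.

**Step 1: Finding the free class-three group.** Take a torsion-free nilpotent subgroup $N$ of finite index in $\Gamma$. Its class is at least three. Let $\bar N$ be $N/\gamma_4N$ modulo its torsion subgroup.

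The class of $\bar N$ is exactly three. Otherwise $\gamma_3N/\gamma_4N$ would be finite, and so would all later lower central quotients. Then $\gamma_3N$ would be finite, and hence trivial.

By Levi's theorem [Le], a torsion-free group with the law $[[a,b],a]=1$ has class at most two. So there are $a,b\in\bar N$ with $\zeta_1=[[a,b],a]\ne1$. Put $\zeta_2=[[a,b],b]$.

Map the free class-three group of rank two into $\bar N^2$ by sending its generators to $(a,a)$ and $(b,ab)$. The two basic commutators generating its center go to $(\zeta_1,\zeta_1)$ and $(\zeta_2,\zeta_1\zeta_2)$. These are independent, since $\zeta_1$ has infinite order. A nontrivial normal subgroup of a nilpotent group meets the center, so the map is injective.

**Step 2: Straight words stay unique.** Lift the two generators to $\alpha_0,\alpha_1\in N^2$. Choose $n$ with $3n-1>p$, and let
$$A=\{(\alpha_{\epsilon_1},\dots,\alpha_{\epsilon_n}):\epsilon\in\{0,1\}^n\}\subseteq\Gamma^{2n}.$$
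Suppose two words have the same value in $S(A)$. In each of the $n$ coordinates they agree in the free class-three group, and hence in $L_1$. By Lemma 1, each straight word is the only word with its value. Theorem 2 now applies. ∎

## 4. Discussion

### 4.1. Why the generators matter

The nilpotent monoids of [ABFM, §4.3] have extra generators for commutators, which let a word be collected into a few powers. Theorem 2 does not contradict their result. It shows that their result depends on the choice of monoid inside the nilpotent group. For a straight word in $L_n$ there is no rearrangement at all.

The obstruction is also fragile. The proof of Theorem 5 shows that, for any $\varepsilon>0$, one prefix of length at most $\varepsilon r$ makes every word of length $r$ expressible with $O_\varepsilon(\log r)$ tokens. In this model, a slightly wasteful deduction can be exponentially easier to write down than the most economical one.

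### 4.2. Why cancellation

Without cancellation, compression does not imply polynomial growth. Let $\mathcal L$ be the set of factors of the words
$$b\,a^{2^{j_1}}b\cdots b\,a^{2^{j_k}}b,\qquad k\ge1,\quad k\le j_i\le2k.$$
Form a graded monoid by identifying any two words of equal length outside $\mathcal L$.

The macros $a^{2^j}$ give exponential expansion. Indeed, a factor of length $r$ containing two $b$'s has $k\le\log_2r$, and the identified words of length $r$ are represented by $bba^{r-2}$. But there are at least $k^k$ elements of length $O(k4^k)$, so the growth is superpolynomial.

### 4.3. Definitions versus descriptions

The paper [ABFM] distinguishes compression by definitions from Kolmogorov complexity. The two differ exponentially in $L_n$ for $n\ge2$. The tuple $I(w)$ describes an element of length $r$ in $O(\log r)$ bits, and such descriptions are multiplied by the fixed formula (2). Yet Theorem 4 forces a power of $r$ lines of definitions, even though all the relations of the monoid may be used freely.

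## 5. Application and Outlook

Our results concern the models and make no new claim about MathLib. For graded cancellative models, Theorem 5 justifies the inference of [ABFM] from exponential compression with polylogarithmically many macros to polynomial growth. It also identifies a macro set that suffices for most elements. Theorem 2 shows that the remaining elements can resist every logarithmically sparse macro set.

### 5.1. Some Open Questions

First, we have not settled the endpoint $p=3n-1$ in $L_n$, or the best expansion rate above it.

Second, Theorem 6 allows direct powers. Which individual graded nilpotent monoids have exponential expansion at logarithmic density? Does every *finitely presented* cancellative monoid of polynomial growth have it?

Finally, suppose a graded cancellative monoid has exponential expansion with a macro set of polynomial density. Must its growth be polynomial? Counting gives only $\exp(O(\log^2r))$, which is beyond the argument of Section 3.

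## Appendix A. A Further Expansion Theorem

A monoid of polynomial growth is itself a macro set of polynomial density. So defeating all polynomial densities at once requires superpolynomial growth. It does not require exponential growth.

**Theorem 7 (Subexponential growth with only linear expansion).** *There is a graded cancellative monoid on six generators, of subexponential growth, in which every macro set of polynomial density gives linear expansion.*

*Proof.* We insert the monoids $L_n$ at widely separated scales, in the manner of [KP].

Let $\mathfrak G$ be the first Grigorchuk group. Its generating involutions $a,b,c,d$ act on finite and infinite binary strings by tree automorphisms, transitively on each finite level. The orbit $X$ of $\xi=111\cdots$ consists of strings that are eventually $1$. By [BE], the permutational wreath product $W=\mathbb Z^2\wr_X\mathfrak G$ has subexponential growth.

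Use the alphabet $\{a,b,c,d,\sigma,\pi\}$, where $\sigma,\pi$ generate the copy of $\mathbb Z^2$ at $\xi$. As a word is read, the letters $a,b,c,d$ move each point of $X$. The value of the word in $W$ records its value in $\mathfrak G$. It also records, for each starting point, how many times $\sigma$ and $\pi$ are read while that point is at $\xi$.

**Step 1: Printing machines.** The machine $T_{n,h}$ has states $(v,\rho)\in\{0,1\}^h\times\{0,1\}^n$. The letters act as follows.

- The letters $a,b,c,d$ move $v$.
- If $v=1^{h-1}0$, the letter $\sigma$ advances $\rho$ in a fixed cyclic order. Otherwise it does nothing.
- If $v=1^h$, the letter $\pi$ prints $\rho$. Otherwise it does nothing.

Every letter permutes the states. Assign to a word its permutation of the states, together with the value in $L_n$ of its output from each state. This is a homomorphism into the wreath product of $\Gamma_n$ with a finite symmetric group, which is virtually nilpotent.

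**Step 2: Short words do not see large machines.** Fix $m$. We claim that for all large $h$, the value in $T_{n,h}$ of a word of length at most $m$ is determined by its value in $W$.

For large $h$, truncation to $h$ digits is injective on the ball of radius $2m$ about $\xi$ in $X$. Also, all points of that ball have $h$th digit $1$. So a run that starts within distance $m$ of $1^h$ never visits $1^{h-1}0$. It prints its initial $\rho$ a number of times recorded in $W$.

Flipping the last digit commutes with $\mathfrak G$. So a run that starts within distance $m$ of $1^{h-1}0$ prints nothing, and advances $\rho$ a number of times recorded in $W$. All other runs only move $v$. This proves the claim.

**Step 3: The monoid.** Let $S$ record the length of a word, its value in $W$, and its values in all the machines $T_{n,h_n}$, $n\ge1$. Then $S$ is a graded submonoid of a group. Let $S_n$ record the same data with only the first $n$ machines. Each $S_n$ has subexponential growth.

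Having chosen $h_1,\dots,h_n$, choose $m_n>m_{n-1}$ so that the ball of radius $m_n$ in $S_n$ has at most $e^{m_n/n}$ elements. Take all later $h_j$ large enough for Step 2 with $m=m_n$. The same bound then holds in $S$. By submultiplicativity, $S$ has subexponential growth.

**Step 4: Linear expansion.** Let $M\subseteq S$ have density $O(r^p)$. Choose $n$ with $3n-1>p$, and fix a starting state of $T_{n,h_n}$. Every state is reachable from every other. So there is a constant $K$ such that each word of length $r$ over $\{0,1\}^n$ is printed by some input of length at most $Kr$.

Choose a word for each macro. Call a use of a token *efficient* if its output is at least $1/(2K)$ times as long as the token. Let $\mathcal D$ be the set of outputs of efficient uses of macros, from all states. It has $O(\ell^p)$ members of length at most $\ell$.

Take the straight word $w$ of length $r$ from Lemma 3, and an input of length at most $Kr$ that prints it. Write the value of this input in $S$ as a product of $s$ tokens. Their total length is at most $Kr$, because $S$ is graded. Their combined output has value $I(w)$, so it equals $w$ by Lemma 1.

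Inefficient uses print at most $r/2$ letters in total. Efficient uses with output longer than $\ell_0$ print at most $r/4$. The remaining tokens print at least $r/4$ letters, and at most $\ell_0$ each. Hence $s\ge r/(4\ell_0)$, and $f_{G'}(s)=O(s)$. ∎
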